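# Sampled Cutting Planes for Jointly Optimal Computation and Communication in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex learning problems with $n$ parameters, condition number $\kappa$, and $M$ data points split over an undirected network. Accelerated variance reduction needs only $\tilde O(M+\sqrt{M\kappa})$ gradient evaluations, but communicates about $\sqrt\kappa$ times. Cutting-plane methods communicate $\tilde O(n)$ times, but read all the data each time. We prove that one algorithm attains both benefits. It uses $\tilde O(M+\sqrt{M\kappa})$ gradient evaluations and communicates $\tilde O(d)$ times, where $d\le\min\{n,\lceil\sqrt\kappa\rceil\}$ is an effective dimension that need not be known. It converges exactly and linearly with any unbiased compressor and arbitrarily heterogeneous data. Lower bounds for span methods show that its computation and communication are both optimal up to logarithmic factors. The main tool is a cut built from one minibatch evaluated at two points.

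## I. Introduction

Networks of sensors, robots and other devices often train a common model on data that stays where it was collected. Two resources limit them: gradient evaluations and transmissions. This paper asks whether a single algorithm can use the minimum of both. We write $n$ for the model dimension, $M$ for the total number of data points and $\kappa$ for the condition number. The notation $\tilde O$ hides logarithmic factors, including the logarithm of the accuracy.

The main tool for *computational efficiency* is variance reduction [2]. Combined with acceleration, it requires $\tilde O(M+\sqrt{M\kappa})$ gradient evaluations [3], which is optimal in high dimension [4]. Decentralized versions appear in [5], [6].

*Communication efficiency* is usually pursued through compression [7], [8] and local training [9]. Ren, Bastianello, Johansson and Parisini [1] combine both with variance reduction in LT-ADMM-CC. They prove exact linear convergence for sufficiently accurate compressors, without an explicit rate. The best general guarantees in this line of work require of order $\sqrt\kappa$ exchanges, matching the lower bounds of [10], [11].

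Those lower bounds need about $\sqrt\kappa$ directions of high curvature. Cutting-plane methods use only $\tilde O(n)$ exchanges [12], [13]. For quadratic costs, conjugate gradients and related methods pay only for the large eigenvalues of the Hessian [14], [15]. Cutting planes have also been combined with acceleration when a low-dimensional block of variables is given [16]. Statistical preconditioning [17] is another way to reduce communication, but requires similar local datasets.

The difficulty is that cutting planes need accurate gradients. Existing stochastic versions for general noise take a large batch for every cut, which multiplies the sample complexity by $n$ [18], [19], [20, App. G.2]. Whether this factor can be removed is Open Problem 1 of [19]. It could therefore be that communicating fewer than $\sqrt\kappa$ times costs extra computation. We show that it does not. Our contributions are the following.

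- We design PC-CC (Paired Cuts with Compressed Communication). Its cuts come from one minibatch evaluated at two points. They shrink the search region and remain valid in expectation, although they depend nonlinearly on the noise.
- We prove exact linear convergence with $\tilde O(d)$ exchanges and $\tilde O(M\min\{d,1+\sqrt{\kappa/M}\})$ gradient evaluations, where $d\le n$ is an effective dimension. In particular, if $\kappa\le M$, then $\tilde O(n)$ exchanges and $\tilde O(1)$ passes over the data suffice together.
- We show that both counts are optimal among span methods, up to logarithms, in every dimension and for every curvature spectrum.
- We attain the sample complexity asked for in [19] when the sample losses are convex and each can be evaluated twice.

## II. Algorithm Design and Analysis

This section states the problem, builds the algorithm, and gives its guarantees.

### A. Problem formulation

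Each of the $N$ agents of a graph $\mathcal G$ holds $m_i$ losses $f_{i,h}:\mathbb R^n\to\mathbb R$. The agents must agree on the minimizer $x^*$ of

$$
F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x). \tag{1}
$$

We set $M=\sum_i m_i$, $\pi_i=1/(Nm_i)$, $F^*=F(x^*)$, and $\|v\|_A^2=v^\top Av$.

**Assumption 1.** Every $f_{i,h}$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2.** The graph is undirected and has finite diameter $D$.

A symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ is a *curvature bound* if

$$
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|y-x\|_H^2\qquad\text{for all }x,y .
$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, and let $\lambda_{n+1}=0$. Its *effective dimension* is

$$
d=\min\{j\ge1:\ \lambda_{j+1}\le\mu j^2\}\ \le\ \min\{n,\lceil\sqrt\kappa\rceil\}. \tag{2}
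$$

Since $H=LI$ is always a curvature bound, this adds no assumption. The algorithm knows neither $H$ nor $d$. The agents know $L,\mu,N,M$, a common initial point $x_0$, and a bound $\Gamma_0\ge\max_i\|\nabla f_i(x_0)\|$.

Computation is measured by the total number of evaluations of the gradients $\nabla f_{i,h}$. In one *round*, each agent may send one message to each neighbor.

### B. Algorithm design

We fix a breadth-first spanning tree, whose root stores the state of the algorithm. In a *sweep*, the root sends query points down the tree, and the agents sum their answers on the way back.

*a) Computational efficiency.* We use the estimator of [2], with an anchor point $w$ at which the full gradient is known. Given $b\ge1$, agent $i$ places each of its losses in the batch $\mathcal B$ independently with probability $q_i=\min\{1,b\pi_i\}$. Define

$$
F_{\mathcal B}(x)=\langle\nabla F(w),x\rangle+\sum_{(i,h)\in\mathcal B}\frac{\pi_i}{q_i}\big(f_{i,h}(x)-\langle\nabla f_{i,h}(w),x\rangle\big). \tag{3}
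$$

This function is convex and has expectation $F$. Because of compression, the root receives its gradients with an error of norm at most $\delta$.

We also need a rough but reliable estimate, $\mathrm{Pilot}(x)$, for which we use the median device of [12]. The root collects $\nabla F_{\mathcal B}(x)$ for $\Lambda$ independent batches. Around each received vector, it takes the smallest ball containing more than half of the received vectors. It returns the center of the smallest of these balls.

*b) Communication efficiency 1: fewer sweeps.* The root describes the location of $x^*$ by a log-concave density $\rho$, initially Gaussian. This follows the center-of-gravity method [12] and continuous exponential weights [21]. Let $\bar z$ and $\bar P$ be the mean and covariance of $\rho$. The root may use these, or any pair $(z,P)$ with

$$
\|z-\bar z\|_{P^{-1}}\le2^{-8},\qquad \mathbb E_\rho(u-z)(u-z)^\top\preceq P\preceq2\bar P. \tag{4}
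$$

A hard cut through $z$ with a sampled normal may remove $x^*$. Reweighting $\rho$ by the exponential of a linear function is safe on average, but it only translates a Gaussian. We therefore evaluate the *same* batch at $z$ and at a nearby point $z'$, chosen as in extragradient methods [22]. From the two gradients $v,v'$ we form the *paired cut*

$$
\psi_{v,v'}(u)=\tfrac12\langle v,u-z\rangle+\tfrac12\max\{\langle v,u-z\rangle,\langle v',u-z\rangle\}, \tag{5}
$$

and multiply $\rho$ by $e^{-\eta\psi_{v,v'}}$.

Up to an additive constant, (5) lies below the convex batch function. Its expected value at $x^*$ is therefore controlled without any bias from the maximum. If $v$ and $v'$ differ, the kink in (5) removes mass from $\rho$. If they are close, the move from $z$ to $z'$ lowers the cost. The point $z'$ and the weight $\eta$ are computed from pilot estimates before the batch is drawn.

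Updating the anchor costs a full pass over the data. To keep these updates rare, we query points that mix $z$ with a running iterate $y$, and pull $y$ toward the anchor. This adapts the momentum of [3] and the random anchor updates of [23].

*c) Communication efficiency 2: compressed messages.* Let $\mathcal C$ be a compressor with parameter $p$, as in Assumption 3 below. Both ends of a link hold an estimate $\hat u$ of the vector $u$ to be sent. As in [8], the sender repeatedly transmits $\mathcal C(u-\hat u)$, and both ends set

$$
\hat u\leftarrow\hat u+\mathcal C(u-\hat u)/p, \tag{6}
$$

until $\|u-\hat u\|$ meets a tolerance. The tolerance is $\delta/(5ML)$ for points and $\delta/(5M)$ for partial sums of gradients.

The root's messages are relayed unchanged, so all agents decode the same points. The estimate of a point starts from the last decoded point, initially $x_0$. The estimate of a partial sum of full gradients starts from the previous such estimate on that link, initially zero. Estimates of batch sums start from zero. A constant number of control bits accompanies each message.

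*d) Parameters.* The algorithm runs in phases. A phase receives a point $y_0$, a presumed bound $\Delta$ on $F(y_0)-F^*$, and an integer guess $\hat d\le\lceil\sqrt\kappa\rceil$. With an absolute constant $c_0$, it uses

$$
\begin{gathered}
\Lambda=\lceil c_0\ln(2\kappa)\rceil,\qquad T=\Lambda^2\hat d,\qquad \tau=\frac1{\Lambda\hat d},\qquad R^2=\frac{2\Delta}{\mu},\qquad\sigma^2=\tau R^2,\\
k=\min\Big\{\hat d,\,1+\sqrt{\kappa/M}\Big\},\qquad\beta=k\tau,\qquad b=\frac{8\kappa}{k\hat d},\qquad\delta=\frac{\Delta}{\Lambda^2R}.
\end{gathered} \tag{7}
$$

Note that $b\ge2$ and $\beta\le1/\Lambda$. We have not optimized constants; $c_0=2^{36}$ suffices. The complete method is given in Algorithms 1 and 2.

---

**Algorithm 1:** $\mathrm{Phase}(y_0,\Delta,\hat d)$

Set $w_0=y_0$ and $\rho_0=\mathcal N(y_0,\sigma^2I)$, and collect $\nabla F(w_0)$. For $t=0,\dots,T-1$, with anchor $w_t$:

1. Compute $(z,P)$ satisfying (4) for $\rho_t$. If $\|z-y_0\|>\Lambda R$, stop and return $y_0$.
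2. Set $x=(1-\tau)y_t+\tau z$ and $\tilde g=\mathrm{Pilot}(x)$.
3. Set $z'=z-P\tilde g/(32\|\tilde g\|_P)$, or $z'=z$ if $\tilde g=0$.
4. Set $x'=(1-\tau)y_t+\tau z'$ and $\tilde g'=\mathrm{Pilot}(x')$.
5. Set $G=\|\tilde g\|_P+\|\tilde g'-\tilde g\|_P$, $\ \alpha_t=\min\{1,2^{-13}\Delta/G\}$, and $\eta=\alpha_t/\Delta$.
6. Draw one new batch $\mathcal B$. Collect $v\approx\nabla F_{\mathcal B}(x)$ and $v'\approx\nabla F_{\mathcal B}(x')$.
7. Set $\rho_{t+1}\propto\rho_t\exp(-\eta\psi_{v,v'})$.
8. Set $y_{t+1}=(1-\alpha_t)y_t+\alpha_t\big((1-\beta)\frac{x+x'}2+\beta w_t\big)$.
9. With probability $\alpha_t\beta$, set $w_{t+1}=y_t$ and collect its full gradient. Otherwise set $w_{t+1}=w_t$.

Return $\sum_{t<T}\alpha_ty_t\big/\sum_{t<T}\alpha_t$.

---

**Algorithm 2:** PC-CC with accuracy $\varepsilon\in(0,1)$

Set $x^\circ=x_0$, $\Gamma=\Gamma_0$, $\hat d=1$ and $K=\lceil\log_2(64\kappa^3)\rceil$. While $\Gamma>\varepsilon\Gamma_0/2$:

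1. Set $y=x^\circ$. For $j=0,\dots,K-1$, set $y\leftarrow\mathrm{Phase}(y,2^{-j}\Gamma^2/(2\mu),\hat d)$.
2. Collect $\nabla F(y)$ with error at most $\delta=\Gamma/(8\kappa)$.
3. If the received vector has norm at most $\Gamma/(4\kappa)$, accept: set $x^\circ\leftarrow y$, $\Gamma\leftarrow\Gamma/(2\kappa)$ and $\hat d\leftarrow1$. Otherwise set $\hat d\leftarrow\min\{2\hat d,\lceil\sqrt\kappa\rceil\}$.

Broadcast $x^\circ$ with tolerance $\Gamma/\mu$.

---

### C. Convergence analysis

We allow the compressors of [1], with no upper limit on their variance.

**Assumption 3.** Each call of $\mathcal C$ uses fresh randomness. For some known $p\ge1$ and all $u$, we have $\mathbb E\,\mathcal C(u)=u$ and $\mathbb E\|\mathcal C(u)\|^2\le p\|u\|^2$.

The following is our main result. All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $d$ be the effective dimension of any curvature bound. PC-CC terminates almost surely, and every agent then holds a point within $\varepsilon\Gamma_0/\mu$ of $x^*$. The expected number of gradient evaluations is*

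$$
O\Big(M\min\big\{d,\,1+\sqrt{\kappa/M}\big\}\,\ln^4(2\kappa)\,\ln\frac{2\kappa}{\varepsilon}\Big). \tag{8}
$$

*The expected number of sweeps is $O(d\ln^2(2\kappa)\ln(2\kappa/\varepsilon))$. The expected number of compressed messages on each link is*

$$
O\Big(p\,d\,\ln^3(2\kappa)\,\ln(2\kappa M)\,\ln\frac{2\kappa}{\varepsilon}\Big), \tag{9}
$$

*and the expected number of rounds is at most $D$ times the bound (9). All hidden constants are absolute.*

Since $d\le n$, communication in a fixed dimension grows only polylogarithmically with $\kappa$. Computation stays within logarithmic factors of centralized accelerated variance reduction, whatever the graph and the compressor.

For optimality we use the span model of [5], [11]. Each agent has a memory, which is a subspace of $\mathbb R^n$ and is initially $\{0\}$. An agent may evaluate the gradient of any of its losses at a point of its memory and add the result. In one round, it may add the entire memories of its neighbors. All choices may be random and may depend on everything observed in the network. The output must lie in some agent's memory. With $x_0=0$, exact moments and no compression, PC-CC is such a method.

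**Theorem 2.** *Fix a graph with $N\ge2$, equal dataset sizes, and $\mu I\preceq H\preceq LI$ with effective dimension $d$. Suppose that a span method returns $x$ with $\|x-x^*\|\le\|x^*\|/4$, with probability at least $2/3$, on every problem that satisfies Assumption 1 and has curvature bound $H$.*

*(a) On some such problem, its expected number of gradient evaluations is $\Omega(M\min\{d,1+\sqrt{\kappa/M}\})$.*

*(b) Suppose that two sets of at least $N/4$ agents are at distance $\ell\ge1$. Then on some such problem, every successful run takes at least $\ell(d-9)/6$ rounds.*

Part (a) allows unlimited communication, and part (b) allows unlimited computation. Theorem 1 with $p=1$ meets both at once, up to logarithms and the ratio $D/\ell$. This ratio is bounded on rings, paths, grids and complete graphs.

Paired cuts also apply to streaming data, without smoothness or strong convexity.

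**Theorem 3.** *Let $F=\mathbb E f(\cdot\,;\xi)$ be $L_0$-Lipschitz and differentiable, with a minimizer of norm at most $R$. Assume that each $f(\cdot\,;\xi)$ is convex and differentiable, and that its gradient is unbiased with variance at most $\sigma_g^2$. If each sample can be evaluated at two points, then an $\varepsilon$-optimal point can be found with probability at least $2/3$ using*

$$
\tilde O\big(n+\sigma_g^2R^2/\varepsilon^2\big)
$$

*gradient evaluations, in $\tilde O(n)$ sequential steps.*

This is the rate asked for in [19, Open Problem 1], where $\tilde O(n+n\sigma_g^2R^2/\varepsilon^2)$ is proved. The oracle of [19] draws independent noise at every query, so Theorem 3 does not settle the problem for that weaker oracle.

## III. Example and Comparison

We now specialize the bounds to a classification task and compare them with existing guarantees. The comparison is analytical.

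### A. PC-CC performance

Consider regularized logistic regression, the task studied in [1]:

$$
f_{i,h}(x)=\ln\big(1+\exp(-s_{i,h}\,a_{i,h}^\top x)\big)+\tfrac\mu2\|x\|^2,\qquad s_{i,h}\in\{-1,1\}.
$$

Here we can take $L=\mu+\frac14\max\|a_{i,h}\|^2$ and $H=\mu I+\frac14\sum_{i,h}\pi_ia_{i,h}a_{i,h}^\top$. Since $\operatorname{tr}(H-\mu I)\le L$, we have $\lambda_{j+1}\le\mu+L/(j+1)$. Hence $d\le\min\{n,\lceil\kappa^{1/3}\rceil+1\}$.

With the common scaling $\kappa=\Theta(M)$, PC-CC uses $\tilde O(\min\{n,M^{1/3}\})$ sweeps. Over all of these sweeps, it makes only $\tilde O(1)$ passes over the data.

### B. Comparison

Table I lists the guarantees of methods run on the same spanning tree.

**Table I.** Complexities up to logarithmic factors.

| Algorithm | Gradient evaluations | Sweeps |
|---|---|---|
| Accelerated gradient [24] | $M\sqrt\kappa$ | $\sqrt\kappa$ |
| Minibatch Katyusha [3] | $M+\sqrt{M\kappa}$ | $\sqrt\kappa$ |
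| Cutting planes [12], [13] | $Mn$ | $n$ |
| Spectral methods, quadratic costs [14], [15] | $Md$ | $d$ |
| **PC-CC** | $M\min\{d,1+\sqrt{\kappa/M}\}$ | $d$ |

The last row is at least as good as every other row in both columns. This remains true when $\sqrt\kappa$ is refined to $\sqrt{\lambda_1/\mu}$ in the first two rows, because $d\le\lceil\sqrt{\lambda_1/\mu}\rceil$.

LT-ADMM-CC is absent from the table because [1] gives no explicit rate. It makes a full pass over the data in every outer iteration, and its convergence condition requires $p<7/5$. On the other hand, it needs no spanning tree and its updates are much simpler.

## IV. Concluding Remarks

We showed that, for smooth strongly convex finite sums, the least communication and the least computation available to span methods can be attained together, up to logarithms. This holds in every dimension and for every curvature spectrum.

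The result concerns gradient evaluations and messages, and its constants are far from practical. We do not count the arithmetic that the root spends on (4). This is a log-concave integration problem in dimension at most $2T$, since $\rho$ is Gaussian in the directions orthogonal to the cuts. It requires only constant accuracy, so sampling methods [25] are a natural implementation. Cheaper updates at the root and the best dependence on $p$ are left for future work.

## Appendix

We first prove Theorem 1, then Theorems 2 and 3.

### A. Preliminary results

Call a density *regular* if it is proportional to $\exp(-\|u-y_0\|^2/(2\sigma^2)-U(u))$ with $U$ convex and Lipschitz. Every $\rho_t$ is regular. We use three published facts.

**(F1)** A regular density has covariance at most $\sigma^2I$ [26].

**(F2)** One-dimensional marginals of log-concave densities are log-concave. A log-concave real random variable $X$ has density at most $1/\sqrt{\operatorname{Var}X}$. It also satisfies $\Pr(|X|>t\sqrt{\mathbb EX^2})\le e^{1-t}$ for $t>0$ [25, Sec. 5].

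**(F3)** If $f$ is convex and $L$-smooth, and $\beta\in[0,1]$, then [24, Thm. 2.1.5]

$$
f((1-\beta)x+\beta w)\le(1-\beta)f(x)+\beta f(w)-\frac{\beta(1-\beta)}{2L}\|\nabla f(x)-\nabla f(w)\|^2 .
$$

After a linear change of variables, the same theorem gives

$$
\|\nabla F(x)-\nabla F(x')\|_{H^{-1}}^2\le\langle\nabla F(x)-\nabla F(x'),x-x'\rangle .
$$

**Lemma 1.** *Let $\rho$ be regular and let $(z,P)$ satisfy (4). For $g\ne0$ and $u\sim\rho$, put $X=\langle g,u-z\rangle$ and $s=\sigma\|g\|$. Then:*

*(a) $\|g\|_P\le2s$, $\ |\mathbb EX|\le\|g\|_P/256$, and $\mathbb E|X|\ge\|g\|_P/6$.*

*(b) $\mathbb E\exp(|X|/(2\|g\|_P))\le4$.*

*(c) $\ln\mathbb Ee^{|X|}\le2(s+s^2)$.*

*(d) Every distribution $\nu$ with mean $x^*$ satisfies $\|x^*-\bar z\|^2\le2\sigma^2\,\mathrm{KL}(\nu\|\rho)$.*

*Proof.* The first two claims of (a) follow from (F1) and (4). The density bound in (F2) gives $\mathbb E|X|\ge\sqrt{\operatorname{Var}X}/4\ge\|g\|_P/(4\sqrt2)$.

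For (b), note that $\mathbb EX^2\le\|g\|_P^2$. Integrating the tail bound in (F2) gives the upper bound $2\sqrt e<4$.

Let $\bar X=\langle g,u-\bar z\rangle$. Exponential tilts of $\rho$ are regular. By (F1), the second derivative of $\theta\mapsto\ln\mathbb Ee^{\theta\bar X}$ is therefore at most $s^2$, so

$$
\ln\mathbb Ee^{\theta\bar X}\le\theta^2s^2/2. \tag{10}
$$

With $\theta=\max\{1,1/s\}$, Jensen's inequality gives

$$
\ln\mathbb Ee^{|\bar X|}\le\frac{\ln2+\theta^2s^2/2}{\theta}\le1.2\max\{s,s^2\}.
$$

Since $|X-\bar X|\le s/128$, this proves (c).

Finally, (10) and the variational formula for relative entropy give $\langle g,x^*-\bar z\rangle\le\mathrm{KL}(\nu\|\rho)+\sigma^2\|g\|^2/2$. Taking $g=(x^*-\bar z)/\sigma^2$ proves (d). ∎

Define $V(x)=\sum_{i,h}\pi_i\|\nabla f_{i,h}(x)-\nabla f_{i,h}(w)\|^2$.

**Lemma 2.** *Every gradient received by the root is within $\delta$ of its exact value. Moreover, $\mathbb E\|\nabla F_{\mathcal B}(x)-\nabla F(x)\|^2\le V(x)/b$. Conditionally on the past, with probability at least $1-e^{-\Lambda/8}$,*

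$$
\|\mathrm{Pilot}(x)-\nabla F(x)\|\le6\big(\sqrt{V(x)/b}+\delta\big). \tag{11}
$$

*Proof.* The weights $\pi_i/q_i$ are at most one. Using decoded points thus changes the batch sum by at most $2\delta/5$, and the full gradient by at most $\delta/5$. Each of the two aggregations adds an error of at most $N\delta/(5M)\le\delta/5$.

The variance bound follows from independence and $\pi_i^2(1-q_i)/q_i\le\pi_i/b$.

Let $r=2\sqrt{V(x)/b}+\delta$. Apply Chebyshev's and Hoeffding's inequalities to the exact batch gradients. With probability at least $1-e^{-\Lambda/8}$, more than half of the received vectors are within $r$ of $\nabla F(x)$. The selected ball then has radius at most $2r$ and contains one of these vectors. Its center is therefore within $3r$ of $\nabla F(x)$. ∎

### B. Key bound

The next lemma describes one paired cut. A large gradient makes its right-hand side smaller, and sampling noise is never multiplied by $\|x^*-z\|$.

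**Lemma 3.** *Let $\rho$ be regular and let $(z,P)$ satisfy (4). Fix $\tilde g,\tilde g'$, and define $z'$ and $G$ as in Algorithm 1. Let $\varphi$ be convex and differentiable, and put*

$$
g=\nabla\varphi(z),\qquad g'=\nabla\varphi(z'),\qquad\bar\varphi=\tfrac12(\varphi(z)+\varphi(z')).
$$

*Let $\varphi_{\mathcal B}$ be a random convex differentiable function with $\mathbb E\varphi_{\mathcal B}=\varphi$ and $\mathbb E\nabla\varphi_{\mathcal B}=\nabla\varphi$. Let $v,v'$ be random vectors within $\delta$ of $\nabla\varphi_{\mathcal B}(z),\nabla\varphi_{\mathcal B}(z')$. Let $\nu=\mathcal N(x^*,\Sigma)$ with $0\prec\Sigma\preceq\sigma^2I$. Suppose that, for some $\zeta,\gamma\ge0$,*

$$
\begin{gathered}
\|\tilde g-g\|,\ \|\tilde g'-g'\|\le6\zeta,\qquad\mathbb E\|v-g\|^2,\ \mathbb E\|v'-g'\|^2\le\zeta^2,\\
\|g-g'\|_\Sigma\le\gamma+\tfrac12\langle g-g',z-z'\rangle .
\end{gathered} \tag{12}
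$$

*If $\eta>0$ is fixed, $\eta G\le2^{-13}$, and $\rho^+\propto\rho\,e^{-\eta\psi_{v,v'}}$, then*

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\nu\|\rho^+)-\mathrm{KL}(\nu\|\rho)\le\eta\Big[&\varphi(x^*)-\bar\varphi-\frac G{128}+\gamma+22\sigma\zeta\\
&+490\eta\sigma^2\zeta^2+2\delta\|x^*-z\|\Big].
\end{aligned} \tag{13}
$$

*Proof.* Write $\psi=\psi_{v,v'}$, $A=\|\tilde g\|_P$ and $B=\|\tilde g'-\tilde g\|_P$, so that $G=A+B$. We have

$$
\mathrm{KL}(\nu\|\rho^+)-\mathrm{KL}(\nu\|\rho)=\eta\,\mathbb E_\nu\psi+\ln\mathbb E_\rho e^{-\eta\psi}. \tag{14}
$$

We will also use the following consequence of (5):

$$
|\psi_{a,a'}(u)-\psi_{c,c'}(u)|\le|\langle a-c,u-z\rangle|+\tfrac12|\langle a'-c',u-z\rangle|. \tag{15}
$$

*The first term of (14).* Let $a=\nabla\varphi_{\mathcal B}(z)$ and $a'=\nabla\varphi_{\mathcal B}(z')$. Convexity gives

$$
\begin{aligned}
\varphi_{\mathcal B}(u)-\varphi_{\mathcal B}(z)&\ge\langle a,u-z\rangle,\\
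\varphi_{\mathcal B}(u)-\varphi_{\mathcal B}(z')&\ge\langle a',z-z'\rangle+\max\{\langle a,u-z\rangle,\langle a',u-z\rangle\}.
\end{aligned}
$$

In the second line, the first branch comes from passing through $z$, and the second is the tangent inequality at $z'$. Averaging the two lines yields

$$
\psi_{a,a'}(u)\le\varphi_{\mathcal B}(u)-\tfrac12\big(\varphi_{\mathcal B}(z)+\varphi_{\mathcal B}(z')\big)-\tfrac12\langle a',z-z'\rangle .
$$

The right-hand side is linear in $\varphi_{\mathcal B}$. Taking expectations at $u=x^*$ and using (15), we get

$$
\mathbb E\psi(x^*)\le\varphi(x^*)-\bar\varphi-\tfrac12\langle g',z-z'\rangle+2\delta\|x^*-z\|. \tag{16}
$$

Next, $\psi(u)=\langle v,u-z\rangle+\frac12\langle v'-v,u-z\rangle_+$. The positive part is subadditive, and the positive part of a standard Gaussian has mean less than $1/2$. Hence

$$
\mathbb E_\nu\psi\le\psi(x^*)+\tfrac14\|v'-v\|_\Sigma .
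$$

By construction, $\|z-z'\|_{P^{-1}}\le1/32$ and $\langle\tilde g,z-z'\rangle=A/32$. Lemma 1(a) and (12) then give

$$
\langle g',z-z'\rangle\ge\frac{A-B-12\sigma\zeta}{32},\qquad
\mathbb E\|v'-v\|_\Sigma\le\gamma+\frac{B+24\sigma\zeta}{64}+2\sigma\zeta .
$$

Combining these bounds with (16),

$$
\mathbb E\,\mathbb E_\nu\psi\le\varphi(x^*)-\bar\varphi-\frac A{64}+\frac{5B}{256}+\gamma+\sigma\zeta+2\delta\|x^*-z\|. \tag{17}
$$

*The second term of (14).* Let $\tilde\psi=\psi_{\tilde g,\tilde g'}$. By (15) and Hölder's inequality,

$$
\begin{aligned}
\ln\mathbb E_\rho e^{-\eta\psi}\le{}&\tfrac12\ln\mathbb E_\rho e^{-2\eta\tilde\psi}
+\tfrac14\ln\mathbb E_\rho e^{4\eta|\langle v-\tilde g,u-z\rangle|}\\
&+\tfrac14\ln\mathbb E_\rho e^{2\eta|\langle v'-\tilde g',u-z\rangle|}.
\end{aligned}
$$

Both $v-\tilde g$ and $v'-\tilde g'$ have mean squared norm at most $49\zeta^2$. By Lemma 1(c), the last two terms have total expectation at most

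$$
21\eta\sigma\zeta+490\eta^2\sigma^2\zeta^2. \tag{18}
$$

The remaining term vanishes if $G=0$, so assume $G>0$. Put $X_1=\langle\tilde g,u-z\rangle$ and $X_2=\langle\tilde g'-\tilde g,u-z\rangle$. Then $\tilde\psi=X_1+\frac14X_2+\frac14|X_2|$, and Lemma 1(a) gives

$$
\mathbb E_\rho\tilde\psi\ge\frac B{24}-\frac G{256}.
$$

Since $|\tilde\psi|\le|X_1|+|X_2|$, Lemma 1(b) and convexity of the exponential give $\mathbb E_\rho e^{|\tilde\psi|/(2G)}\le4$. For $0\le\theta\le1$, the power series shows that $e^{\theta r}\le1+\theta r+\theta^2e^{|r|}$. Taking $\theta=4\eta G$ and $r=-\tilde\psi/(2G)$, we obtain

$$
\tfrac12\ln\mathbb E_\rho e^{-2\eta\tilde\psi}\le-\eta\,\mathbb E_\rho\tilde\psi+32\eta^2G^2\le\eta\Big(\frac G{128}-\frac B{24}\Big). \tag{19}
$$

Insert (17)–(19) into (14). Since $\frac1{24}-\frac5{256}\ge\frac1{64}$, this gives (13). ∎

### C. Deviation from the optimum after one phase

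Write $e(x)=F(x)-F^*$.

**Lemma 4.** *If $e(y_0)\le\Delta$ and $\hat d\ge d$, then Algorithm 1 returns a point $y$ with $e(y)\le\Delta/2$ with probability at least $1-2^{30}/\Lambda$.*

*Proof.* Let $\Sigma$ have the same eigenvectors as $H$, with eigenvalue $\sigma^2/\kappa$ on the first $d$ of them and $\sigma^2$ on the others. Set $\nu=\mathcal N(x^*,\Sigma)$. By (2), $\Sigma\preceq\sigma^2\mu\hat d^{\,2}H^{-1}$. Since $\|y_0-x^*\|\le R$,

$$
\mathrm{KL}(\nu\|\rho_0)\le\frac{R^2}{2\sigma^2}+\frac d2\ln\kappa\le\frac1\tau .
$$

We use the nonnegative Lyapunov function

$$
W_t=\mathrm{KL}(\nu\|\rho_t)+\frac{e(y_t)+e(w_t)}{(1-\beta)\tau\Delta},\qquad W_0\le\frac5\tau=\frac{5T}\Lambda .
$$

Let $\bar t$ be the first step at which line 1 stops the phase or a pilot violates (11). Set $\bar t=T$ if there is no such step. Let $\mathbb E_t$ denote expectation conditional on everything up to line 5 of step $t$. This information determines whether $t<\bar t$, which we now assume.

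*The density.* Define

$$
\varphi(u)=\frac{F((1-\tau)y_t+\tau u)-(1-\tau)F(y_t)}{\tau},
$$

and define $\varphi_{\mathcal B}$ in the same way from $F_{\mathcal B}$. Then $g=\nabla F(x)$, $g'=\nabla F(x')$, and $\varphi(x^*)\le F^*$ by convexity.

Put $\mathcal V=V(x)+V(x')$ and $\zeta=\sqrt{\mathcal V/b}+\delta$. Lemma 2 gives the first line of (12). By (F3),

$$
\|g-g'\|_\Sigma^2\le\gamma\,\langle g-g',z-z'\rangle,\qquad\gamma=\tau\sigma^2\mu\hat d^{\,2}=\frac{2\Delta}{\Lambda^2}.
$$

The inequality between the arithmetic and geometric means gives the second line of (12). Hence (13) holds.

*The iterates.* Apply (F3) to each loss, at the pairs $(x,w_t)$ and $(x',w_t)$. With $\bar e=(e(x)+e(x'))/2$, this gives

$$
e(y_{t+1})\le(1-\alpha_t)e(y_t)+\alpha_t\Big[(1-\beta)\bar e+\beta e(w_t)-\frac{\beta(1-\beta)}{4L}\mathcal V\Big].
$$

Moreover,

$$
\mathbb E_te(w_{t+1})=e(w_t)+\alpha_t\beta\big(e(y_t)-e(w_t)\big),\qquad
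\bar e-e(y_t)=\tau\big(\bar\varphi-F^*-e(y_t)\big).
$$

The second term of $W_t$ therefore changes, in conditional expectation, by at most

$$
\eta\Big[\bar\varphi-F^*-e(y_t)-\frac{k\mathcal V}{4L}\Big]. \tag{20}
$$

*The sum.* Let $X=\sigma\sqrt{\mathcal V/b}/\Delta$. The parameters (7) and the test in line 1 give

$$
\frac{k\mathcal V}{4L}=\Lambda X^2\Delta,\qquad\frac{\sigma\zeta}\Delta\le X+\Lambda^{-2},\qquad\frac{2\delta\|x^*-z\|}\Delta\le\frac4\Lambda .
$$

If $\alpha_t<1$, then $\eta G/128=2^{-20}$. Define

$$
r_t=\alpha_te(y_t)/\Delta+2^{-20}\,\mathbf 1\{\alpha_t<1\}.
$$

Adding (13) and (20), and using $\alpha_t\le1$ and $\Lambda\ge2000$, we get

$$
\begin{aligned}
\mathbb E_tW_{t+1}-W_t&\le-r_t+\alpha_t\Big[22X-(\Lambda-980)X^2+\frac4\Lambda+\frac{24}{\Lambda^2}+\frac{980}{\Lambda^4}\Big]\\
&\le-r_t+\frac{250}\Lambda .
\end{aligned}
$$

*Conclusion.* Summing over $t<\bar t$ shows that $Y=W_{\bar t}+\sum_{t<\bar t}r_t$ has mean at most $255T/\Lambda$. By Markov's inequality, $Y<2^{-21}T$ except with probability $2^{29}/\Lambda$. By Lemma 2, some pilot violates (11) with probability at most $2Te^{-\Lambda/8}\le1/\Lambda$. Suppose that neither exception occurs.

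If line 1 stopped the phase, then $\|\bar z-x^*\|\ge(\Lambda-2)R$. Lemma 1(d) would give $W_{\bar t}\ge(\Lambda-2)^2/(2\tau)\ge T$, a contradiction. Hence $\bar t=T$.

The bound on $Y$ shows that fewer than $T/2$ steps have $\alpha_t<1$, so $\sum_t\alpha_t\ge T/2$. By convexity, the output $y$ satisfies

$$
e(y)\le\frac{\sum_t\alpha_te(y_t)}{\sum_t\alpha_t}\le2^{-20}\Delta .\qquad∎
$$

### D. Proof of Theorem 1

Call one iteration of the loop in Algorithm 2 an *attempt*. The attempts that share a value of $\Gamma$ form a *stage*.

*Correctness.* Initially $\|\nabla F(x^\circ)\|\le\Gamma$. An accepted point has gradient norm at most $3\Gamma/(8\kappa)$, so this invariant is preserved. Thus $\|x^\circ-x^*\|\le\Gamma/\mu$ throughout, and the final broadcast gives the stated accuracy.

*Number of attempts.* Suppose that $\hat d\ge d$. We have $e(x^\circ)\le\Gamma^2/(2\mu)$. By Lemma 4, all $K$ phases halve their error bounds with probability at least $1-2^{30}K/\Lambda\ge3/4$, because $K\le11\ln(2\kappa)$. In that case

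$$
\|\nabla F(y)\|^2\le2Le(y)\le\frac{\Gamma^2}{64\kappa^2},
$$

and the attempt is accepted. Hence every stage ends almost surely.

In a stage, the guesses below $d$ sum to at most $2d$, and there are $O(\Lambda)$ of them. Number the remaining attempts $j=0,1,\dots$. Attempt $j$ has $\hat d\le2^{j+1}d$ and takes place with probability at most $4^{-j}$. Summing over the attempts of a stage,

$$
\mathbb E\sum\hat d=O(d),\qquad\mathbb E\sum k=O\Big(\Lambda\min\big\{d,1+\sqrt{\kappa/M}\big\}\Big). \tag{21}
$$

There are $\lceil\ln(2/\varepsilon)/\ln(2\kappa)\rceil$ stages, and $K$ times this number is $O(\ln(2\kappa/\varepsilon))$.

*Gradients and sweeps.* The following bounds hold whether or not a phase succeeds. A phase uses $O(T)=O(\Lambda^2\hat d)$ sweeps and sends $O(\Lambda T)$ vectors on each tree link. It computes at most $1+\beta T=1+k\Lambda$ full gradients in expectation. It also uses $O(\Lambda T)$ batches, each of expected size at most $\min\{b,M\}$.

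We have $\hat d\min\{b,M\}=\min\{8\kappa/k,M\hat d\}\le8Mk$, as one checks for each of the two possible values of $k$. A phase therefore uses $O(\Lambda^3Mk)$ gradient evaluations in expectation. Together with (21), this proves (8) and the bound on sweeps.

*Compression.* By Assumption 3, each use of (6) multiplies the mean squared residual by at most $1-1/p$. Suppose that the initial residual is at most $Q$ times the tolerance. Then the number $Z$ of messages needed satisfies

$$
\Pr(Z>j)\le Q^2(1-1/p)^j. \tag{22}
$$

We claim that one can always take $\ln Q=O(\ln(2\kappa M))$. Fix a stage. By line 1 of Algorithm 1, all points queried in a phase lie within $(\Lambda+1)R$ of its initial point. Within an attempt, the radii $R$ decrease geometrically from $\Gamma/\mu$. All points queried in this stage and the previous one thus lie within $O(\kappa\Lambda\Gamma/\mu)$ of $x^*$. All values of $\delta$ in these stages lie between $\Gamma/\mathrm{poly}(\kappa,\Lambda)$ and $2\kappa\Gamma$.

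These facts bound the initial residuals of the points. By smoothness, they also bound each batch sum, and each change in a partial sum of full gradients, by $\mathrm{poly}(\kappa,\Lambda,M)\,\Gamma$. The very first partial sums of full gradients have norm $O(\Gamma_0)$. This proves the claim.

By (22) and a union bound, the largest $Z$ over the tree links has conditional expectation $O(p\ln(2\kappa M))$ for each vector. A vector crosses the tree in at most $D$ times this many rounds. Multiplying by the number of vectors proves (9) and the bound on rounds. ∎

### E. Proof of Theorem 2

We adapt Nesterov's chain [24], which was distributed over a network in [10], [11]. Use the eigenvectors of $H$, in order, as coordinates $u_1,\dots,u_n$. For an integer $1\le J\le(d-1)/3$, and with the convention $u_0=1$, let

$$
F(u)=\frac\mu2\|u\|^2+\sum_{j=1}^J\phi_j(u),\qquad\phi_j(u)=\frac{\mu J^2}2(u_j-u_{j-1})^2 .
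$$

On the first $J$ coordinates the Hessian is at most $\mu(1+4J^2)I$, and on the others it equals $\mu I$. Since $\lambda_d>\mu(d-1)^2\ge9\mu J^2$, the matrix $H$ is a curvature bound. In both parts below, every loss contains the term $\frac\mu2\|u\|^2$.

Let $\theta>0$ solve $2\cosh\theta-2=J^{-2}$, so that $\theta\le1/J$. The nonzero coordinates of the minimizer are

$$
x_j^*=\frac{\cosh(\theta(J+\frac12-j))}{\cosh(\theta(J+\frac12))}\in[0.4,1],\qquad1\le j\le J .
$$

Let $E_j$ be the span of the first $j$ coordinates, and let $J'=\lceil J/2\rceil$. Every point of $E_{J'-1}$ is at distance at least $0.4\sqrt{J/2}>\|x^*\|/4$ from $x^*$. A successful run must therefore leave $E_{J'-1}$.

At a point of $E_{j-1}$, the terms $\phi_l$ with $l>j$ have zero gradient. Only a loss containing $\phi_j$ can have a gradient outside $E_{j-1}$, and that gradient lies in $E_j$.

*Part (b).* We may assume $d>9$. Take $J=\lfloor(d-1)/3\rfloor$, and let $S_1,S_2$ be the two sets of agents. Give the odd terms $\phi_j$ to every loss in $S_1$, with weight $N/|S_1|\le4$. Give the even terms to $S_2$ in the same way. Each loss has smoothness at most $\mu(1+8J^2)\le L$.

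Each new coordinate must travel from one set to the other before the next one can appear. Success thus takes at least $\ell(J'-1)\ge\ell(d-9)/6$ rounds.

*Part (a).* Take $J=\lfloor\min\{(d-1)/3,\sqrt{\kappa/(5M)}\}\rfloor$, and first suppose that $J\ge1$. Assign each term $M\phi_j$ independently to a uniformly random loss, called its owner. Each loss has smoothness at most $\mu(1+4MJ^2)\le L$.

Say that term $j$ is *found* at the first evaluation of its owner after term $j-1$ has been found. Term $0$ is found at the start. By induction, all memories lie in $E_{j-1}$ until term $j$ is found.

The observations up to the finding of term $j-1$ are independent of the owner of term $j$. After that, and until this owner is evaluated, all answers are the same as if term $j$ were absent. Let $n_j$ be the number of evaluations from one finding to the next, with $n_j=\infty$ if term $j$ is never found. It follows that $\Pr(n_j\le M/8)\le1/8$.

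Success with fewer than $J'M/16$ evaluations requires more than half of $n_1,\dots,n_{J'}$ to be at most $M/8$. By Markov's inequality, this has probability at most $1/4$. The method therefore makes at least $J'M/16$ evaluations with probability at least $2/3-1/4$. For some assignment, its expected cost is $\Omega(MJ)$. This proves the claim, since $\min\{d,1+\sqrt{\kappa/M}\}\le7J$.

If $J=0$, that minimum is less than $4$. Use $F(u)=\frac\mu2\|u\|^2-u_1$, and give the term $-Mu_1$ to a random loss. The same argument with $J'=1$ yields $\Omega(M)$. ∎

### F. Proof of Theorem 3

Set $\theta=2^{-29}$, $\sigma^2=R^2/n$, $\omega=\min\{\sigma,\theta\varepsilon/(2L_0)\}$, and

$$
T=\Big\lceil\frac n\theta\Big(\frac12+\ln\frac\sigma\omega\Big)\Big\rceil,\qquad
b=\max\Big\{1,\Big\lceil\frac{\sigma_g^2\sigma^2}{\theta^2\varepsilon^2}\Big\rceil\Big\},\qquad
\Lambda=\lceil8\ln(12T)\rceil .
$$

Run lines 1–7 of Algorithm 1 with $y_0=0$, $\tau=1$, $\Delta=\varepsilon$ and $\delta=0$, omitting the anchor and the stopping test. Let $F_{\mathcal B}$ be the average of $b$ new sample losses. Return the $\alpha_t$-weighted average of the midpoints $\bar x_t=(z+z')/2$. This uses $O(T\Lambda b)$ evaluations in $O(T)$ sequential steps, as claimed.

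Put $\zeta=\sigma_g/\sqrt b$, so that $\sigma\zeta\le\theta\varepsilon$. As in Lemma 2, all pilots are within $6\zeta$ of the true gradients, except with probability $2Te^{-\Lambda/8}\le1/6$.

Let $\nu=\mathcal N(x^*,\omega^2I)$. Then $\mathrm{KL}(\nu\|\rho_0)\le\theta T$ and $\|g-g'\|_\Sigma\le2L_0\omega\le\theta\varepsilon$. Until the first inaccurate pilot, Lemma 3 applies with $\varphi=F$ and $\gamma=\theta\varepsilon$. It gives

$$
\mathbb E_t\mathrm{KL}(\nu\|\rho_{t+1})\le\mathrm{KL}(\nu\|\rho_t)-r_t+24\theta,\qquad
r_t=\frac{\alpha_te(\bar x_t)}\varepsilon+2^{-20}\,\mathbf 1\{\alpha_t<1\}.
$$

The sum of the $r_t$ before the first inaccurate pilot thus has mean at most $25\theta T$. It reaches $2^{-21}T$ with probability less than $1/6$.

With probability at least $2/3$, therefore, all pilots are accurate and $\sum_{t<T}r_t<2^{-21}T$. Then $\sum_t\alpha_t\ge T/2$, and by convexity the output has error at most $2^{-20}\varepsilon$. ∎
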